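# The Worst-Case Contraction Factor of Data-Enabled Policy Optimization for Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled policy optimization (DeePO) is known to converge linearly for offline linear quadratic tracking (LQT), with a stepsize and a rate given by implicit constants of the initial sublevel set. We determine the worst-case order of its contraction factor. We consider the certainty-equivalence cost, with persistently exciting data, positive definite weights and noise covariance, and a stabilizing initial policy. A stepsize computed from the data removes at least a fraction of order $1/[\kappa(1+a)(1+a+\|\delta\|^2)^2]$ of the current optimality gap $a$. Here $\delta$ is the setpoint and $\kappa$ is a condition number of the data. On a two-input example, no stepsize does better by more than a constant factor once $a+\|\delta\|^2$ exceeds an absolute constant. We also give a centered iteration whose complexity is only logarithmic in the size of the setpoint. The upper bounds extend to sums of sinusoids.

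## I. Introduction

Direct data-driven control computes a controller from measured trajectories without an explicit identification step. DeePO [3] does so for the linear quadratic regulator (LQR). It parameterizes the gain through the sample covariance and runs projected gradient descent.

Kang, Zhao and You [1] extended DeePO to setpoint tracking and proved linear convergence for small constant stepsizes. Kang and You [2] later treated a reference-decoupled formulation and its online version, with an offline theorem of the same form. Both analyses follow the model-based theory for regulation [4], [5] and for affine policies [7], [8]. Their constants are worst cases over the initial sublevel set. The stepsize is therefore not explicit, a poor initial policy degrades the guarantee at every later iteration, and the effect of the setpoint is hidden. We know of no matching lower bounds.

This paper addresses these points under the assumptions stated in the abstract. Let $a_0$ be the initial optimality gap. With constants that depend on the least-squares model, the weights and the noise covariance, the contributions are the following.

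- With an explicit stepsize, the iteration of [1] reaches accuracy $\epsilon$ in
$$O\big(\kappa\,[\,a_0(1+a_0+\|\delta\|^2)^2+(1+\|\delta\|^2)^2\lceil\log_2(a_0/\epsilon)\rceil\,]\big)$$
steps (Theorem 1). The asymptotic rate is independent of the initial policy. The theorem also covers the offline problem of [2].
- One extra matrix product per step lowers the count to $O(\kappa[b_0^2+\lceil\log_2(a_0/\epsilon)\rceil])$, where $b_0$ is the LQR gap of the initial feedback gain (Theorem 2).
- On a two-input plant with $a+\|\delta\|^2\ge10^4$, the one-step factor of Theorem 1 is optimal in order among **all** stepsizes. For $a_0\ge10^4$, the transient term is optimal among monotone methods whose steps are bounded by a fixed multiple of the inverse local curvature. The stepsizes of [1] are slower there by a factor of order at least $a_0$ (Theorem 3).

The main tool is a bound on a closed-loop $\mathcal H_\infty$ norm by the policy gradient. Bounding curvature by the gradient norm is an idea from [9], [10]. The splitting of the cost into a regulation part and a steady-state part is taken from Fu et al. [6], who optimize the two parts one after the other. Iterate-dependent stepsizes for the LQR appear in [5]. Gauss–Newton methods [4], [5] have better LQR rates, but they use a different search direction, and our lower bounds do not concern them.

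Section II formulates the problem, Section III proves the upper bounds, Section IV gives the lower bounds, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The symbols $\rho$, $\underline\sigma$, $\dagger$ and $\mathsf H$ denote the spectral radius, smallest singular value, pseudoinverse and conjugate transpose. The $e_i$ are the standard basis vectors.

## II. Data-driven formulation of the tracking problem

### A. The model-based LQT problem

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t+lz_t,\qquad z_{t+1}=\Omega z_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t\in\mathbb R^p$ and i.i.d. noise $w_t\sim\mathcal N(0,W)$. The matrix $\Omega$ is orthogonal, and $z_0$ is independent of the noise with $\mathbb E z_0z_0^\top=I_p$. The reference is $\delta z_t$ with $\delta\in\mathbb R^{n\times p}$. The policy $\theta=[K\ \ l]$ has cost
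$$J(\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big[(x_t-\delta z_t)^\top Q(x_t-\delta z_t)+u_t^\top Ru_t\big].$$
We assume $Q,R,W\succ0$ and write $q,r,\omega$ for their smallest eigenvalues.

The problem of [1] is the case $p=1$, $z_t\equiv1$. The offline problem of [2] is the case $\Omega=\delta=I_n$, $W=nI_n$. Rotation blocks in $\Omega$ generate sinusoids, and $p=0$ is the LQR.

Let $A_K=A+BK$ be Schur stable. Define $P_K$, $\Sigma_K$ and the steady state $(\bar x,\bar u)$ by
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=W+A_K\Sigma_KA_K^\top,$$
$$\bar x\Omega=A_K\bar x+Bl,\qquad \bar u=K\bar x+l.$$
The stationary state is $\bar xz_t$ plus an independent zero-mean term of covariance $\Sigma_K$. Hence $J=C(K)+F(K,l)$, where
$$C=\operatorname{tr}(P_KW)=\operatorname{tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad F=\|Q^{1/2}(\bar x-\delta)\|_F^2+\|R^{1/2}\bar u\|_F^2.$$
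Put $R_K=R+B^\top P_KB$ and $E_K=RK+B^\top P_KA_K$. Then $\nabla C=2E_K\Sigma_K$ [4].

Every solution of $\bar x\Omega=A\bar x+B\bar u$ is the steady state of $l=\bar u-K\bar x$. So $F^*=\min_lF(K,l)$ does not depend on $K$, as in [6, Prop. 3.4]. Thus $J^*=C^*+F^*$, where $C^*=C(K^*)$ and $K^*$ is the LQR gain.

### B. Covariance parameterization and the DeePO iteration

Let $X_0,U_0,X_1$ collect $T$ states, inputs and successor states. Assume that $D_0=[U_0^\top\ X_0^\top]^\top$ has full row rank. Let $\overline X_0,\overline U_0,\overline X_1$ be these matrices multiplied on the right by $D_0^\top/T$.

As in [1], the objective is the certainty-equivalence cost. From now on, **$(A,B)$ denotes the least-squares model** $[B\ \ A]=X_1D_0^\dagger$, so that $\overline X_1=A\overline X_0+B\overline U_0$. The algorithms do not form this model. The letter $c$ denotes positive constants that depend only on $(A,B,Q,R,W)$.

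A policy is written as $\theta=\overline U_0\xi$, with $\xi=[V\ \ h]$ in
$$\mathcal S=\{\xi:\ \overline X_0V=I_n,\ \overline X_0h=0,\ \rho(\overline X_1V)<1\}.$$
Then $A_K=\overline X_1V$ and $Bl=\overline X_1h$, so $P_K,\Sigma_K,\bar x,\bar u$ and $J$ can be computed from the data. The same holds for the gradient:
$$\nabla_hJ=2(\overline U_0^\top R\bar u+\overline X_1^\top Y),\qquad \nabla_VJ=2R_VV\Sigma_K+\nabla_hJ\,\bar x^\top.$$
Here $R_V=\overline U_0^\top R\overline U_0+\overline X_1^\top P_K\overline X_1$, and $Y$ solves the adjoint equation $Y\Omega^\top=A_K^\top Y+Q(\bar x-\delta)+K^\top R\bar u$.

With $\Pi=I-\overline X_0^\dagger\overline X_0$, the DeePO iteration is
$$\xi^{t+1}=\xi^t-\eta_t\Pi\nabla_\xi J(\xi^t).\tag{1}$$

### C. The known convergence guarantee

By [1, Lemma 3], the matrix $M=\overline U_0\Pi\overline U_0^\top$ is positive definite. Set
$$\kappa=\|M\|/\underline\sigma(M),\qquad a_t=J(\xi^t)-J^*.$$
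Let $\ell^0$ bound $\|\nabla^2_\theta J\|$ on the initial sublevel set, and let $\lambda^0$ be a gradient domination constant on that set. For a constant stepsize $\eta\le1/(\ell^0\|M\|)$, [1, Thm. 1] and [2, Thm. 2] give
$$a_{t+1}\le(1-\nu)a_t,\qquad \nu=\eta\,(1-\ell^0\|M\|\eta/2)\,\underline\sigma(M)/\lambda^0.$$

## III. Data-enabled policy optimization with explicit stepsizes

We define the stepsize, establish smoothness and gradient domination at the current policy, and then prove convergence. The lemmas are proved in the Appendix.

### A. A stepsize computed from the data

For $\xi\in\mathcal S$, let
$$\beta=1+\frac{2J}{q}+2\|\delta\|_F^2,\qquad \gamma=\|\Pi R_V\Pi\|+\frac4\omega\|\overline X_1\Pi\|\,\|\Pi R_VV\Sigma_K\|,$$
and take
$$\eta=\frac1{8\beta\gamma}.\tag{2}$$

The following change of variables restates the one used in [1].

**Lemma 1.** In the variable $\psi=M^{-1/2}\overline U_0\xi$, iteration (1) is gradient descent for the LQT problem with $(B,R)$ replaced by $(BM^{1/2},M^{1/2}RM^{1/2})$. Equivalently, $\theta^+=\theta-\eta M\nabla_\theta J$. In terms of the rescaled problem,
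$$\gamma=\|R_K\|+\frac4\omega\|B\|\,\|E_K\Sigma_K\|.\tag{3}$$
The rescaling leaves $J,C,P_K,\Sigma_K,\beta$ unchanged. It multiplies $r$ by at least $\underline\sigma(M)$. It multiplies $\|R_K\|$, $\|B\|^2$ and the right side of (3) by at most $\|M\|$.

### B. Smoothness and gradient domination

By Lemma 1 we may take $M=I$ in this subsection, with $\gamma$ given by (3). For a stabilizing $K$, define
$$\mathcal T(\zeta)=(\zeta I-A_K)^{-1}B,\qquad \mathcal G=\begin{bmatrix}Q^{1/2}\mathcal T\\ R^{1/2}(K\mathcal T+I)\end{bmatrix}.$$

**Lemma 2 (Gradient bound on the $\mathcal H_\infty$ norm).** For every stabilizing $K$, we have $\|\mathcal G\|_\infty^2\le\gamma$. In particular, $\|\mathcal T\|_\infty^2\le\gamma/q$.

**Lemma 3 (Smoothness).** Let $\theta$ be stabilizing. Then $\|\nabla J\|_F\le\beta\sqrt{2q\gamma}$. If $\|\Delta\|_F\le\frac14\sqrt{q/\gamma}$, then $\theta+\Delta$ is stabilizing and
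$$|J(\theta+\Delta)-J(\theta)-\langle\nabla J,\Delta\rangle|\le4\beta\gamma\|\Delta\|_F^2.$$

**Lemma 4 (Gradient domination).** Let $\theta$ be stabilizing. Set $\beta'=\beta$ if $p\ge1$, and $\beta'=1$ if $p=0$. With $G=\sqrt{\beta'}\|\nabla J\|_F$ and $\lambda=\|\Sigma_{K^*}\|/(2r\omega^2)$,
$$\|\nabla C\|_F\le G,\qquad F-F^*\le\frac{C}{4qr\omega}\|\nabla_lJ\|_F^2,\qquad J-J^*\le\lambda G^2.$$

### C. Global linear convergence of the DeePO iteration

At a given cost level, the lemmas say that large curvature forces a large gradient. A short step therefore still makes definite progress.

**Theorem 1.** Let $Q,R,W\succ0$, let $D_0$ have full row rank, and let $\xi^0\in\mathcal S$. Iteration (1) with stepsize (2) stays in $\mathcal S$ and satisfies $a_{t+1}\le(1-\nu_t)a_t$, where
$$\nu_t=\frac{r\omega^3}{8\kappa\|\Sigma_{K^*}\|\,\beta_t^2\,\big(3\omega\|R_{K^*}\|+2\|B\|^2a_t\big)}\ \ge\ \frac{1}{c\,\kappa\,(1+a_t)(1+a_t+\|\delta\|_F^2)^2}.\tag{4}$$
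For $0<\epsilon<a_0$, we have $a_N\le\epsilon$ whenever
$$N\ge c\,\kappa\Big[a_0(1+a_0+\|\delta\|_F^2)^2+(1+\|\delta\|_F^2)^2\lceil\log_2(a_0/\epsilon)\rceil\Big].\tag{5}$$
If $p=0$, the factor $\beta_t^2$ in (4) can be replaced by $\beta_t$.

*Proof.* First let $M=I$ and drop the index $t$. By Lemma 3, the step has norm at most
$$\frac{\beta\sqrt{2q\gamma}}{8\beta\gamma}<\frac14\sqrt{q/\gamma}.$$
The new policy is therefore stabilizing, and
$$a-a^+\ge\frac\eta2\|\nabla J\|_F^2=\frac{G^2}{16\beta\beta'\gamma}.\tag{6}$$

Since $P_K\succeq P_{K^*}$ and $\operatorname{tr}((P_K-P_{K^*})W)\le a$, we have $\|P_K-P_{K^*}\|\le a/\omega$. With (3) and Lemma 4, this gives
$$\gamma\le\|R_{K^*}\|+\|B\|^2a/\omega+2\|B\|G/\omega.$$
The quotient of $G^2$ by this bound increases with $G$. By Lemma 4, we may thus replace $G$ in that quotient by its lower bound $\sqrt{a/\lambda}$. Moreover,
$$\frac{2\|B\|}\omega\sqrt{\frac a\lambda}\le\frac{\|B\|^2a}\omega+\frac1{\lambda\omega},\qquad \frac1{\lambda\omega}=\frac{2r\omega}{\|\Sigma_{K^*}\|}\le2r\le2\|R_{K^*}\|.$$
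Hence
$$a-a^+\ge\frac{a}{16\lambda\beta\beta'\,(3\|R_{K^*}\|+2\|B\|^2a/\omega)}.$$
This is the stated $\nu_t$ for $M=I$, and Lemma 1 introduces the factor $\kappa$ in general. Taking $l=0$ shows $F^*\le\|Q\|\|\delta\|_F^2$. Thus $\beta\le c(1+a+\|\delta\|_F^2)$, and (4) follows.

Put $\sigma=1+\|\delta\|_F^2$. By (4), a gap at most $\alpha$ falls to at most $\alpha/2$ within $c\kappa(1+\alpha)(\sigma+\alpha)^2$ steps. Since $\sigma\ge1$,
$$(1+\alpha)(\sigma+\alpha)^2\le\sigma^2+3\alpha(\sigma+\alpha)^2.$$
Summing over $\alpha=2^{-j}a_0$ with $0\le j<\lceil\log_2(a_0/\epsilon)\rceil$ gives (5). ∎

The rate uses the stepsize only through the decrease in (6). Theorem 1 therefore also holds for *exact line search*, by which we mean minimization over the interval of stabilizing stepsizes that contains $0$.

### D. A centered iteration

The powers of $\|\delta\|_F$ in (5) arise because a change of the feedback gain also moves the steady state. Motivated by the splitting in [6], we compensate for this in the feedforward term:
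$$V^+=V-2\eta\,\Pi R_VV\Sigma_K,\qquad h^+=h-\eta\,\Pi\nabla_hJ-(V^+-V)\bar x,\qquad \eta=\frac1{8(1+2C/q)\gamma}.\tag{7}$$

**Theorem 2.** Under the assumptions of Theorem 1, let $b_0=C(K^0)-C^*$. Iteration (7) stays in $\mathcal S$, and neither $C$ nor $F$ increases. For $0<\epsilon<a_0$, we have $a_N\le\epsilon$ whenever
$$N\ge c\,\kappa\big[b_0^2+\lceil\log_2(a_0/\epsilon)\rceil\big].$$
The constant $c$ does not depend on $\delta$, $\Omega$, $p$ or $\xi^0$.

*Proof.* The equality constraints are preserved because $\overline X_0\Pi=0$. The recursion for $V$ is (1)–(2) with $p=0$. By Theorem 1 it remains stabilizing, and $b_t=C(K^t)-C^*$ contracts by the factor $1-1/(c\kappa(1+b_t)^2)$. The halving argument above gives $b_t\le\min\{1,\epsilon/2\}$ within the stated number of steps.

To analyze $F$, rescale so that $M=I$. Put $\Delta_K=K^+-K$, $v^0=-\eta\nabla_lJ$ and $y=\bar x^+-\bar x$. By (7),
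$$\bar u^+=K\bar x^++l+v,\qquad v=v^0+\Delta_Ky.$$
Hence $(K^+,l^+)$ and $(K,l+v)$ have the same steady state. Lemma 2, applied to the input $vz_t$, gives
$$\|y\|_F\le\sqrt{\gamma/q}\,\|v\|_F,\qquad F^+\le F+\langle\nabla_lJ,v\rangle+\gamma\|v\|_F^2.$$

The proof of Theorem 1 shows $\|\Delta_K\|\le\frac14\sqrt{q/\gamma}$. Therefore $\|v\|_F\le\frac43\|v^0\|_F$ and $\|v-v^0\|_F\le\frac13\|v^0\|_F$. Using $\gamma\eta\le1/8$ and Lemma 4,
$$F-F^+\ge\eta\Big(\frac23-\frac{16}9\gamma\eta\Big)\|\nabla_lJ\|_F^2\ge\frac{16\,qr\omega\,\eta}{9C}(F-F^*).$$

Once $b_t\le1$, the quantities $C,K,P_K,\Sigma_K$ of the original problem are bounded by $c$. Lemma 1 then gives $\eta\ge1/(c\|M\|)$, while the rescaled $r$ is at least $\underline\sigma(M)/c$. From then on $F-F^*$ contracts by $1-1/(c\kappa)$, starting from a value at most $a_0$. ∎

## IV. A worst-case example

We test the bounds on an example in the setpoint setting of [1]. Let $n=m=2$, $p=1$, $z_t\equiv1$, and
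$$A=0,\qquad B=Q=R=W=I_2,\qquad \delta=2se_2,\qquad M=\operatorname{diag}(1/\kappa,1),\tag{8}$$
with any $s\ge0$ and $\kappa\ge1$. This model and this $M$ arise from the noise-free record with $x_0=0$ and inputs $2\kappa^{-1/4}e_1,\ 0,\ 2e_2,\ 0$. For (8), the constant $c$ in Theorem 1 is absolute.

Let $\ell(\xi)$ be the norm of the Hessian of $J$ restricted to the equality constraints of $\mathcal S$. The stepsizes of [1] satisfy $\eta\ell(\xi)\le1$ along their iterates. By Lemma 3, so does (2).

**Theorem 3.** There are absolute constants $c_1,c_2>0$ such that the following hold for iteration (1) on (8).

**(i)** Let $a>0$ and $a+\|\delta\|^2\ge10^4$. There is $\xi\in\mathcal S$ with gap $a$ such that every stepsize $\eta\ge0$ with $\xi^+\in\mathcal S$ gives
$$J(\xi^+)-J^*\ge\Big(1-\frac{c_1}{\kappa(1+a)(a+\|\delta\|^2)^2}\Big)a.$$

**(ii)** Let $a\ge10^4$. There is $\xi^0\in\mathcal S$ with $a_0=a$ that has the following property. If nonnegative stepsizes keep the iterates in $\mathcal S$ with $a_t\le a$, and $a_N<a/20$, then
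$$\sum_{t<N}\eta_t\,\ell(\xi^t)\ge c_2\,\kappa\,a\,(a+\|\delta\|^2)^2.$$
If the stepsize is constant with $\eta\le1/(\ell^0\|M\|)$, then
$$N\ge c_2\,\kappa\,a^2(a+\|\delta\|^2)^2.$$

**(iii)** Consider the LQR case $p=0$ of the same plant, with either stepsize (2) or exact line search. There are initial policies with arbitrarily large $a_0$ for which $a_N<a_0/6$ requires $N\ge c_2\kappa a_0^2$.

The proof is in the Appendix. Part (i) matches (4) in $\kappa$, $a$ and $\|\delta\|$ simultaneously. Part (ii) matches the first term of (5) whenever $\eta_t\ell(\xi^t)$ is bounded on average. It also shows that no sharper analysis of the stepsizes in [1] could yield (5). Part (iii) shows that the term $b_0^2$ in Theorem 2 is needed.

## V. Conclusion

We gave an explicit stepsize and contraction factor for offline DeePO in LQT, and showed that the worst-case order of this factor cannot be improved by any stepsize. A centered iteration removes the polynomial dependence on the reference.

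The lower bounds use two inputs, so single-input plants may admit smaller exponents. They also do not exclude schedules with long steps that gain over several iterations. An online version of (2) is a natural next question.

## Appendix: Proofs

### A. Proof of Lemma 1

The matrix $Z=M^{-1/2}\overline U_0\Pi$ satisfies $ZZ^\top=I_m$ and $Z\Pi=Z$. Since $\Pi$ has rank $m$, we get $Z^\top Z=\Pi$. Thus $\xi\mapsto\psi$ is an isometry from the affine set $\overline X_0\xi=[I_n\ \ 0]$ onto $\mathbb R^{m\times(n+p)}$. It turns projected gradient descent into gradient descent.

Substituting $u=M^{1/2}u'$ shows that $\psi$ is a policy of the rescaled problem with the same closed loop and cost. For that problem, $R_K$ and $E_K$ become $M^{1/2}R_KM^{1/2}$ and $M^{1/2}E_K$. The remaining claims follow from
$$\overline X_1\Pi=BM^{1/2}Z,\qquad \Pi R_V\Pi=Z^\top M^{1/2}R_KM^{1/2}Z,\qquad \Pi R_VV=Z^\top M^{1/2}E_K.\qquad∎$$

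### B. Proof of Lemma 2

Fix $|\zeta|=1$ and $v\in\mathbb C^m$. Let $x=\mathcal T(\zeta)v$ and $u=Kx+v$. Since $\zeta x=A_Kx+Bv$,
$$x^{\mathsf H}P_Kx=(A_Kx+Bv)^{\mathsf H}P_K(A_Kx+Bv).$$
Expanding and using the equation for $P_K$ gives
$$\|\mathcal G(\zeta)v\|^2=x^{\mathsf H}Qx+u^{\mathsf H}Ru=v^{\mathsf H}R_Kv+2\operatorname{Re}(v^{\mathsf H}E_Kx).\tag{9}$$
For $E_K=0$ this is the discrete-time form of Kalman's return difference identity [11].

Put $L=I-\bar\zeta A_K$, so that $Lx=\bar\zeta Bv$. The equation for $\Sigma_K$ becomes
$$W=L\Sigma_K+\Sigma_KL^{\mathsf H}-L\Sigma_KL^{\mathsf H}.$$
For $y=\Sigma_K^{-1}x$ it follows that
$$\omega\|y\|^2\le y^{\mathsf H}Wy\le2\operatorname{Re}(y^{\mathsf H}Lx)\le2\|y\|\|B\|\|v\|.$$
Therefore
$$\|E_Kx\|=\|E_K\Sigma_Ky\|\le\frac2\omega\|E_K\Sigma_K\|\|B\|\|v\|.$$
Substituting into (9) proves the claim. ∎

### C. Proof of Lemma 3

Write $\Delta=[\Delta_K\ \ \Delta_l]$. By Lemma 2, $\|\Delta_K\|\|\mathcal T\|_\infty\le1/4$. Suppose that $A_K+\tau B\Delta_K$, with $\tau\in[0,1]$, has an eigenvalue $\zeta$ of modulus one. Its eigenvector satisfies $x=\tau\mathcal T(\zeta)\Delta_Kx$, which forces $x=0$. By continuity of the eigenvalues, $K+\Delta_K$ is stabilizing.

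For signals with stationary second moments, write $\|v\|_{\rm rms}^2=\mathbb E\|v_t\|^2$. A stable filter amplifies this norm by at most its $\mathcal H_\infty$ norm.

Let $(x,u)$ and $(x',u')$ be the stationary responses of $\theta$ and $\theta+\Delta$ to the same $(w,z)$. Let $y$ stack $Q^{1/2}(x-\delta z)$ and $R^{1/2}u$, and define $y'$ likewise. Then
$$\|y\|_{\rm rms}^2=J\le q\beta/2,\qquad \|\bar x\|_F^2\le\|x\|_{\rm rms}^2\le2J/q+2\|\delta\|_F^2=\beta-1.\tag{10}$$

Set $v^0=\Delta_Kx+\Delta_lz$ and $v=\Delta_Kx'+\Delta_lz$. Subtracting the two closed loops gives
$$x'-x=\mathcal Tv,\qquad y'-y=\mathcal Gv,\qquad v=v^0+\Delta_K\mathcal Tv.$$
By (10) and Cauchy–Schwarz, $\|v^0\|_{\rm rms}\le\sqrt\beta\|\Delta\|_F$. Hence $\|v\|_{\rm rms}\le\frac43\sqrt\beta\|\Delta\|_F$. Now
$$J(\theta+\Delta)-J(\theta)=2\,\mathbb E[y^\top\mathcal Gv^0]+2\,\mathbb E[y^\top\mathcal G\Delta_K\mathcal Tv]+\|\mathcal Gv\|_{\rm rms}^2.$$
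By Lemma 2, the last two terms have total magnitude at most
$$\Big(\frac{4\sqrt2}3+\frac{16}9\Big)\beta\gamma\|\Delta\|_F^2\le4\beta\gamma\|\Delta\|_F^2.$$
The first term is linear in $\Delta$, so it equals $\langle\nabla J,\Delta\rangle$. Its magnitude is at most $2\sqrt{q\beta/2}\,\sqrt{\gamma\beta}\,\|\Delta\|_F$, which gives the bound on $\|\nabla J\|_F$. ∎

### D. Proof of Lemma 4

For small $\Delta_K$, the policies $(K+\Delta_K,\ l-\Delta_K\bar x)$ and $(K,l)$ have the same steady state. Hence $\nabla_KF=\nabla_lF\,\bar x^\top$ and
$$\nabla C=\nabla_KJ-\nabla_lJ\,\bar x^\top.\tag{11}$$
By (10), $\|\nabla C\|_F^2\le(1+\|\bar x\|_F^2)\|\nabla J\|_F^2\le G^2$.

Changing $l$ by $v$ changes the steady state by some $(\dot x,\dot u)$ that is linear in $v$, with $v=\dot u-K\dot x$. The quadratic part of the change in $F$ is $\mathcal Q(v)=\|Q^{1/2}\dot x\|_F^2+\|R^{1/2}\dot u\|_F^2$. Cauchy–Schwarz and $C\ge\omega(q+r\|K\|^2)$ give
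$$\|v\|_F^2\le\Big(\frac1r+\frac{\|K\|^2}q\Big)\mathcal Q(v)\le\frac{C}{qr\omega}\mathcal Q(v).$$
Minimizing $F+\langle\nabla_lJ,v\rangle+\mathcal Q(v)$ over $v$ yields the bound on $F-F^*$. Since $C/q\le\beta/2$, it implies $F-F^*\le G^2/(8r\omega)$.

For the regulation part we follow [4]. With $\Delta=K^*-K$, the cost difference identity and completion of the square give
$$C^*-C=\operatorname{tr}\big[\Sigma_{K^*}(2\Delta^\top E_K+\Delta^\top R_K\Delta)\big]\ge-\operatorname{tr}(\Sigma_{K^*}E_K^\top R_K^{-1}E_K).$$
Since $\Sigma_K\succeq\omega I$, we obtain
$$C-C^*\le\frac{\|\Sigma_{K^*}\|}{4r\omega^2}\|\nabla C\|_F^2\le\frac\lambda2G^2.$$
Finally, $1/(8r\omega)\le\lambda/2$, so adding the two bounds completes the proof. ∎

### E. Proof of Theorem 3

For (8) we have $\bar u=\bar x=(I-K)^{-1}l$, $C=2\operatorname{tr}\Sigma_K-2$ and $C^*=2$. Therefore
$$J-J^*=(C-2)+2\|\bar x-se_2\|^2,\qquad C-2\ge2\|K\|_F^2.\tag{12}$$
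At $K=ke_1e_2^\top$, direct computation gives $C=2+2k^2$ and $\nabla C=4K$.

Let $d_0=1-\det K$ and $d_\pm=\det(I\mp K)$. For stable $K$ we have $0<d_0<2$, $0<d_\pm<4$, $|\operatorname{tr}K|<2$, and
$$C+2=\frac{\|I-K\|_F^2}{d_0d_+}+\frac{\|I+K\|_F^2}{d_0d_-}.\tag{13}$$
To verify (13), note that a $2\times2$ matrix and its adjugate have equal Frobenius norms. By Parseval's identity, $\operatorname{tr}\Sigma_K$ is the mean of $\|\zeta I-K\|_F^2/|\det(\zeta I-K)|^2$ over the unit circle. Also,
$$2\|\zeta I-K\|_F^2=(1+\operatorname{Re}\zeta)\|I-K\|_F^2+(1-\operatorname{Re}\zeta)\|I+K\|_F^2.$$
The means of $1/|\det(\zeta I-K)|^2$ and $\operatorname{Re}\zeta/|\det(\zeta I-K)|^2$ are the lag-zero and lag-one covariances of a second-order autoregression. They equal $(1+\det K)/(d_0d_+d_-)$ and $\operatorname{tr}K/(d_0d_+d_-)$, which gives (13).

**Part (i).** *The policy.* For $k>0$, let $b$ be the unique positive solution of
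$$b=s+kg+\varepsilon,\qquad\text{where } g=\frac kb,\quad \varepsilon=\frac{k}{\sqrt\kappa\,b^2}.$$
Then $b>\max\{s,k\}$, so $g<1$. Take $K=ke_1e_2^\top$, and choose $l$ so that $\bar x=(-g,b)^\top$.

The gap is $2k^2+2g^2+2(kg+\varepsilon)^2$. It is continuous in $k$ and unbounded. It tends to $0$ as $k\to0$, because $b^3\ge k/\sqrt\kappa$. Choose $k$ so that the gap equals $a$. Then $a+\|\delta\|^2\le8b^2+2$, and hence
$$b\ge32,\qquad b^2\ge(a+\|\delta\|^2)/9,\qquad 2k^2\le a\le12k^2.\tag{14}$$

*The step.* With $f=(-g,\varepsilon)^\top$ we have $\bar x-se_2=(I-K)^\top f$. Thus $\nabla_lJ=4f$, and $\nabla_KJ=4(K+f\bar x^\top)$ by (11). With $\tau=4\eta$, the step is
$$\Delta_K=-\tau\begin{bmatrix}g^2/\kappa&0\\-\varepsilon g&\varepsilon b\end{bmatrix},\qquad \Delta_l=\tau\begin{bmatrix}g/\kappa\\-\varepsilon\end{bmatrix}.$$
The entry $K_{12}=k$ does not move, so $C^+\ge C$ by (12). It remains to bound the decrease of $F$.

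*The steady state moves far.* The change $y=\bar x^+-\bar x$ solves $(I-K^+)y=v$, where $v=\Delta_K\bar x+\Delta_l$. Explicitly,
$$\begin{bmatrix}1+\tau g^2/\kappa&-k\\-\tau\varepsilon g&1+\tau\varepsilon b\end{bmatrix}y=v=\tau\begin{bmatrix}(g+g^3)/\kappa\\-\varepsilon(1+g^2+b^2)\end{bmatrix}.$$
We have $|v_2|\ge\tau k/\sqrt\kappa$ and $|v_1|\le2\tau g/\kappa\le2|v_2|/b$.

Since $\operatorname{tr}K^+>-2$, we have $\tau\varepsilon b<2$. The second row then gives $|v_2|\le4\|y\|$. Cramer's rule gives
$$\det(I-K^+)\,y_1=(1+\tau\varepsilon b)v_1+kv_2,$$
so $k|v_2|\le4\|y\|+3|v_1|\le4\|y\|+|v_2|$. Combining the two estimates,
$$\|y\|\ge\frac{(1+k)|v_2|}{12}\ge\frac{\tau k(1+k)}{12\sqrt\kappa}.$$

*The decrease.* Since $(I-K)y=v+\Delta_Ky$,
$$F^+-F=4f^\top v+4f^\top\Delta_Ky+2\|y\|^2.$$
Using $\varepsilon^2=g^2/(\kappa b^2)$, we get $f^\top v\ge-4\tau g^2/\kappa$ and
$$\|\Delta_K^\top f\|\le\tau\big(g^3/\kappa+\varepsilon^2(g+b)\big)\le2\tau g/\kappa\le8\|y\|/b\le\|y\|/4.$$
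Consequently,
$$F^+-F\ge\frac{k^2}\kappa\Big(-\frac{16\tau}{b^2}+\frac{\tau^2(1+k)^2}{144}\Big)\ge-\frac{9216\,k^2}{\kappa\,b^4(1+k)^2}.$$
With (14), this proves (i).

**Part (ii).** Now set $k=\sqrt a/2\ge50$ and $b=s+k$, so that $b^2\ge(a+\|\delta\|^2)/4$. Start from $K^0=ke_1e_2^\top$ and $l^0=b(-k,1)^\top$. Then $\bar x=be_2$ and the gap is $a$.

Define
$$\Theta=[K-I\ \ \ l],\qquad \mathcal I=\|M^{-1/2}\Theta\|_F^2/\kappa.$$
Initially $\mathcal I\ge k^2b^2$. Let $\mathcal R$ be the set of stabilizing policies with gap at most $a$ and $\mathcal I\ge k^2b^2/2$.

*Bounds on $\mathcal R$.* By (12), $\|\bar x\|\le\sqrt2\,b$ and $C+2\le8k^2$. Also,
$$\mathcal I\le\|I-K\|_F^2(1+\|\bar x\|^2)\le3b^2\|I-K\|_F^2.$$
Hence $\|I-K\|_F^2\ge k^2/6$, and $\|I+K\|_F^2=\|I-K\|_F^2+4\operatorname{tr}K\ge k^2/12$. Then (13) gives
$$d_0d_\pm\ge1/96,\qquad \|I\mp K\|_F^2\le64k^2.\tag{15}$$
In particular, $d_0$ and $d_\pm$ are at least $1/384$. The parallelogram law gives $\|K\|_F^2\ge k^2/8-2\ge k^2/10$. So the gap is at least $a/20$ on $\mathcal R$, and the iterates first leave $\mathcal R$ at some time $N'\le N$. At that time $\mathcal I<k^2b^2/2$.

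*The potential decreases slowly.* We use a scale-invariance argument familiar from [12]. Multiplying $\Theta$ by a scalar does not change $\bar x$, so $\langle\nabla J,\Theta\rangle=\langle\nabla C,K-I\rangle$.

In the direction $K-I$, an eigenvalue $\mu$ of $K$ moves with velocity $\mu-1$. Thus $d_0$ and $d_\pm$ have derivatives of magnitude at most $8$. By (15), the numerators in (13) have derivatives of magnitude at most $128k^2$. Hence $|\langle\nabla J,\Theta\rangle|\le c_3k^2$ on $\mathcal R$ for an absolute constant $c_3$.

Since $\Theta^+=\Theta-\eta M\nabla J$,
$$\kappa\mathcal I^+\ge\kappa\mathcal I-2\eta\langle\nabla J,\Theta\rangle\ge\kappa\mathcal I-2c_3k^2\eta.$$
Summing up to time $N'$ gives
$$\sum_{t<N'}\eta_t\ge\frac{\kappa b^2}{4c_3}.\tag{16}$$

*The curvature is large on $\mathcal R$.* Let $\{i,j\}=\{1,2\}$ and let $\varrho_i$ be row $i$ of $I-K$. Keep $l$ fixed and move along $K+\tau e_j\varrho_i/\|\varrho_i\|$. The equation $\varrho_i\bar x(\tau)=l_i$ persists, so
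$$\bar x(\tau)=\bar x+\tau l_i(I-K)^{-1}e_j/\|\varrho_i\|.$$
Since $\|(I-K)^{-1}e_j\|=\|\varrho_i\|/d_+$, we get $F''=4l_i^2/d_+^2\ge l_i^2/4$.

The direction has rank one, so $d_0$ and $d_\pm$ are affine in $\tau$. Each term of (13) has the form $\chi\phi$, where $\phi=1/(d_0d_\pm)$ is log-convex, $\chi''=2$ and $|\chi'|\le2\sqrt\chi$. With $\varsigma=|\phi'|/\phi$,
$$(\chi\phi)''\ge\phi\,(2-4\sqrt\chi\,\varsigma+\chi\varsigma^2)\ge-2\phi.$$
By (15), $C''\ge-384$. The isometry of Lemma 1 then gives $\ell(\xi)\ge M_{jj}(l_i^2/4-384)$.

On $\mathcal R$ we have $l_1^2+l_2^2/\kappa\ge\mathcal I-64k^2\ge k^2b^2/4$. Averaging over the two choices of $j$,
$$\ell(\xi)\ge k^2b^2/32-384\ge k^2b^2/64.$$
Together with (16), this proves the first claim.

*Constant stepsizes.* Take $K=\operatorname{diag}(0,\mu)$ with $\mu\in(0,1)$ and $C=2/(1-\mu^2)=a+2$, and take $l=(1-\mu)se_2$. This policy has gap $a$, so it lies in the initial sublevel set. Differentiating twice in $K_{22}$,
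$$\ell^0\ge\frac{4(1+3\mu^2)}{(1-\mu^2)^3}+\frac{4s^2}{(1-\mu)^2}\ge\frac{C^3}2+s^2C^2\ge\frac{a^2(a+\|\delta\|^2)}4.$$
Since $\|M\|=1$, (16) gives $N\ge\ell^0\kappa b^2/(4c_3)$, which proves the second claim.

**Part (iii).** By (13), $C$ is unchanged when both diagonal entries of $K$ change sign. The plane $K=k_1e_1e_2^\top+k_2e_2e_1^\top$ is therefore invariant under (1). On this plane, stability means $|k_1k_2|<1$, and
$$C+2=\frac{2(2+k_1^2+k_2^2)}{1-k_1^2k_2^2},\qquad \frac{\partial C}{\partial k_i}=\frac{4k_i(1+k_j^2)^2}{(1-k_1^2k_2^2)^2}\quad(i\ne j).$$
The iteration is gradient descent in the coordinates $(\sqrt\kappa\,k_1,k_2)$.

We start from $k_1=k\ge8$ and $|k_2|\le4/k^3$, so that $2k^2\le a_0\le3k^2$. While $k_1\ge k/2$, the gap is at least $a_0/6$. It thus suffices to show that each step from such a point changes $k_1$ by $O(1/(\kappa k^3))$.

For stepsize (2), start with $k_2=0$, which is preserved. Then $k_1^+=(1-4\eta/\kappa)k_1$ and
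$$1/\eta\ge\ell(\xi)\ge\partial^2C/\partial k_2^2\ge4k_1^4.$$
The claim follows.

For exact line search we use the classical zigzag [13]. Choose $k_2\in(0,1/k)$ by the intermediate value theorem so that
$$\sqrt\kappa\,|k_2|(1+k_1^2)^2=k_1(1+k_2^2)^2.\tag{17}$$
At a stable point with $k_1\ge1$, (17) implies $|k_2|\le4/(\sqrt\kappa\,k_1^3)$.

Equation (17) says that the two gradient components have equal magnitude. The step therefore satisfies $\sqrt\kappa\,|\Delta k_1|=|\Delta k_2|$. When $k_1\ge k/2\ge4$, stability is lost before $|\Delta k_1|$ reaches $1$, so $k_1^+\ge3k/8$. The new gradient is nonzero and orthogonal to the old one, so (17) holds again. Hence
$$|\Delta k_1|\le\frac{|k_2|+|k_2^+|}{\sqrt\kappa}\le\frac{8}{\kappa\,(3k/8)^3},$$
which completes the proof. ∎
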